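# The Exact Label Complexity of Fixed-Step Uncertainty Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Li analyze uncertainty sampling with a fixed loss, uncertainty function and step size, and obtain polynomial risk bounds when the equivalent loss is convex. We determine how far this algorithm's guarantees can be improved for halfspaces under the uniform distribution on the sphere in $\mathbb R^d$. We optimize over all margin losses, monotone uncertainty functions, step sizes, initializations and estimators built from the purchased labels. The number of labels needed for error $\epsilon$ is then
$$(2+o(1))\,d\log^2(1/\epsilon),$$
as $d$ and $1/\epsilon$ grow at arbitrary relative speeds. The squared margin loss with the score $1/(1+|s|)$ attains this value, although its equivalent loss is convex. A fixed rule can therefore save exponentially many labels, but cannot match methods that shrink their query region over time. If labels are flipped with any probability $p\in(0,1/2)$, the complexity becomes $(1/\epsilon)^{\Theta(a_*)}$, where $a_*^2d^{a_*}=pd$.

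## 1 Introduction

An active learner sees features for free and pays for labels. Uncertainty sampling buys a label with a probability that decreases with the model's confidence, and then takes a gradient step. In its plainest form, the method stores only the current parameter and treats every round in the same way.

Liu and Li (2023) study this form through the *equivalent loss*, whose derivative is the loss derivative times the query probability. When that loss is convex, they prove a fixed-step risk bound that compares favorably with the passive bound. If the model is well specified and the query rate has a positive limit, their classification bound decays like $n^{-1/4}$ in the expected number $n$ of labels. Their framework leaves a large design space. We ask how well the best loss–uncertainty pair can perform, and what is lost by requiring convexity.

We answer both questions for homogeneous halfspaces under the uniform distribution, the standard benchmark on which active learning gives exponential savings. The main observation is that the norm of the parameter is the algorithm's only record of its progress. Once the direction is accurate, this norm can hardly move. The algorithm must then pass through every remaining scale of accuracy with a single distribution of step lengths.

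We obtain three results. First, Example 2 of Liu and Li, started at a large norm, reaches error $\epsilon$ with $(2+o(1))(d-1)\log^2(1/\epsilon)$ labels. Second, every fixed rule needs $\Omega(d\log^2(1/\epsilon))$ labels, and the constant $2$ is optimal as $d\to\infty$. This lower bound allows non-convex losses and arbitrary refitting at the end. Third, any positive rate of label noise makes the complexity polynomial, and we determine the exponent up to absolute constants.

### 1.1 Related Works

**Uncertainty sampling as optimization.** Guillory et al. (2009) and Mussmann and Liang (2018) relate selective querying to modified objectives, and Liu and Li (2023) develop the general construction. The pair in our upper bound is due to Raj and Bach (2022), who prove an $O(1/T)$ error bound after $T$ observations under a margin assumption. Its score goes back to Cesa-Bianchi et al. (2006). Haimovich et al. (2024) give polynomial rates for loss-based sampling. We know of no earlier exponential label saving for a fixed rule on this benchmark, and of no lower bound above the information-theoretic one that covers all losses and monotone scores.

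**Scheduled perceptrons.** Dasgupta et al. (2005) combine the reflection step of Motzkin and Schoenberg (1954) with an adaptively shrinking threshold, and use $\tilde O(d\log(1/\epsilon))$ labels. They also prove an $\Omega(\epsilon^{-2})$ bound for the ordinary perceptron update. Yan and Zhang (2017) use a schedule of bands to obtain $\tilde O(d(1-2p)^{-2}\log(1/\epsilon))$ labels under noise rate $p$. Cui et al. (2026) optimize query schedules numerically in a high-dimensional limit and compare them with constant thresholds. Our lower bounds quantify what such schedules gain over every fixed rule.

**Blind search.** Rowe and Hidović (2004) propose search with log-uniform step lengths. Dietzfelbinger et al. (2008) prove that the best fixed step distribution needs $\Theta(\log^2 n)$ rounds to search $\{0,\dots,n\}$. We borrow their idea of integrating the reciprocal of a smoothed step distribution. Linear dependence on dimension for isotropic search appears in Jägersküpper (2007), and our counting argument is in the spirit of Long (1995). The new work here is the reduction from state-dependent gradient steps, the sharp constant, the treatment of arbitrary outputs, and the noise exponent.

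## 2 Problem Setup

Let $d\ge3$, let $X$ be uniform on $S^{d-1}$, and let $w$ be an unknown unit vector. The label $Y$ is $\operatorname{sgn}(w^\top X)$, flipped independently with probability $p\in[0,1/2)$. Write $\operatorname{err}(\theta)=\angle(\theta,w)/\pi$. The excess binary risk is $(1-2p)\operatorname{err}(\theta)$.

We study Algorithm 1 of Liu and Li for linear predictors. In round $t\le T$, it observes $X_t$ and buys $Y_t$ with probability $U(\theta_t^\top X_t)$. After a purchase it sets
$$\theta_{t+1}=\theta_t-\eta\,\ell'(Y_t\theta_t^\top X_t)\,Y_tX_t .$$
Otherwise $\theta_{t+1}=\theta_t$. The equivalent loss satisfies $\tilde\ell'=U\ell'$.

**Definition 1 (Fixed rule).** A fixed rule consists of:

- an arbitrary Borel function $\ell':\mathbb R\to\mathbb R$;
- an even function $U:\mathbb R\to[0,1]$ that is non-increasing on $[0,\infty)$ and positive near zero;
- a step size $\eta$, an initial parameter $\theta_1$ and a horizon $T$;
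- an output $\hat w\in S^{d-1}$, which may be any measurable function of the features, query coins and purchased labels.

All these choices may depend on $(d,\epsilon,p)$. The definition includes the five examples of Liu and Li, with logistic probabilities in their first example and a constant threshold in their third.

Let $N$ be the number of purchased labels, so that $\mathbb E N$ is their expected budget $\mathbb E[Q_T]$. Define
$$\mathcal N_p(d,\epsilon)=\inf\Big\{\sup_w\mathbb E_wN:\ \text{fixed rules with }\sup_w\mathbb E_w\operatorname{err}(\hat w)\le\epsilon\Big\}.$$

Logarithms are natural and $L=\log(1/\epsilon)$. Implied constants are absolute unless indicated. The absolute value of a coordinate of $X$ has density $f(h)=c_d(1-h^2)^{(d-3)/2}$ on $[0,1]$ and mean $m=c_d/(d-1)$.

## 3 Exponential Savings with a Convex Equivalent Loss

**Example 1 (Squared margin loss).** Take $\ell(s)=(1-s)_+^2$ and $U(s)=1/(1+|s|)$. This is Example 2 of Liu and Li with $\mu=1$. Here
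$$\tilde\ell'(s)=\begin{cases}-2,&s\le0,\\ -2(1-s)/(1+s),&0<s<1,\\ 0,&s\ge1,\end{cases}$$
so the equivalent loss is convex and calibrated.

**Theorem 1 (Upper bound).** *Let $p=0$, and let $\epsilon$ be smaller than an absolute constant. Run Example 1 with $\eta=1$ from any $\theta_1$ of norm $L^3/(m\epsilon)$. There is a horizon $T=O(dL^4/\epsilon)$ such that, for every $w$,*
$$\mathbb E\operatorname{err}(\theta_{T+1})\le\epsilon,\qquad \mathbb EN\le2(d-1)L^2\Big(1+O\Big(\frac{\log L}{L}\Big)\Big).$$

With $\eta=1$, each nonzero update is a reflection. The large norm makes the queried distances from the boundary roughly log-uniform over $L$ scales. About one query in $L$ is then at the scale of the current error, and order $d$ such queries reduce the error by a constant factor.

**Remark 1.** Two choices differ from the tuning of Liu and Li. We take the step size that gives exact reflections, and we return the last iterate instead of the average. The large initial norm is equivalent to a unit initial norm with a small margin parameter.

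## 4 Lower Bound for All Fixed Rules

The first three subsections apply to every $p\in[0,1/2)$. Fix a large integer $B$ and a number $\omega$ with $\epsilon^{1/5}\le\omega\le B^{-40}$. Set $n=dB$, and draw $w$ uniformly from the sphere.

### 4.1 The Query Clock and the Frozen Norm

Continue the run beyond $T$, and let $\vartheta_k=R_ku_k$ be the parameter after $k$ queries, with $R_k=\|\vartheta_k\|$. If $\vartheta_k=0$, let $u_k$ be a fixed unit vector. Almost surely, this case occurs never, only at $k=0$, or at every $k$.

*Step $k$* is the query that turns $\vartheta_k$ into $\vartheta_{k+1}$. Let $\mathcal G_k$ be generated by $w$, the earlier steps, and the arrival times of steps $0,\dots,k$. Then $\{N>k\}\in\mathcal G_k$. Given $\mathcal G_k$, the queried feature has density proportional to $U(\vartheta_k^\top x)$.

Replacing $(X,Y)$ by $(-X,-Y)$ does not change the update. We may therefore write step $k$ as
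$$X=h_ku_k+\sqrt{1-h_k^2}\,\xi_k,\qquad \vartheta_{k+1}=\vartheta_k+\phi_Y(S_k)X,$$
where $h_k\ge0$, $S_k=R_kh_k$ and $\phi_y(s)=-\eta y\ell'(ys)$. Conditionally, $\xi_k$ is a uniform unit vector in $u_k^\perp$, independent of $h_k$. Let $\nu_R$ be the law of $S_k$ when $R_k=R$.

An iterate near $-w$ is as informative as one near $w$. Let $w_k$ be whichever of $\pm w$ is nearer to $u_k$, and write $w_k=\cos\alpha_k\,u_k+\sin\alpha_k\,e_k$ with $\alpha_k\in[0,\pi/2]$ and a unit vector $e_k\perp u_k$. Define
$$\rho_k=\|u_k-w_k\|,\quad \lambda_k=\log(1/\rho_k),\quad \zeta_k=e_k^\top\xi_k,\quad b_k=\|u_{k+1}-u_k\|,\quad \delta_k=\angle(u_k,u_{k+1}).$$
Each $\zeta_k$ is independent of $(\mathcal G_k,h_k)$. It is distributed as a coordinate $\zeta$ of a uniform point of $S^{d-2}$.

**Definition 2.** An *excursion* is a maximal run of indices with $\rho_k\le\omega$. In an excursion starting at $i$, an index $k$ is *frozen* if $R_i>0$, $w_k=w_i$ and $|\log(R_k/R_i)|\le B^{-30}$. Step $k$ is *regular* if $\min\{1-h_k^2,1-\zeta_k^2\}\ge B^{-4}$. It is *tame* if it is regular and both $k$ and $k+1$ are frozen.

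At its start, each excursion determines a reference norm, margin law and pair of step lengths:
$$\bar R=R_i\exp(B^{-30}),\qquad \bar\nu=\nu_{\bar R},\qquad \bar b_y(s)=\frac{|\phi_y(s)|}{\bar R}\sqrt{1-s^2/\bar R^2}.$$

**Proposition 1 (Frozen norm).** *At a frozen index, $\nu_{R_k}\le(1+3B^{-30})\bar\nu$. On a tame step, $\sin\delta_k=(1+O(B^{-26}))\,\bar b_Y(S_k)$. Moreover, on an event $\mathcal E$ of probability $1-O(1/B)$, the following hold up to index $n$:*

1. *All steps are regular, $\rho_0>\omega$, and every excursion starts with $\rho_i\ge\omega^2$.*
2. *If $\rho_i,\dots,\rho_j\le r\le\omega$, then $\sum_{k=i}^{j-1}b_k^2\le20B^2r^2$.*
3. *Every step with both endpoints in an excursion is tame.*

### 4.2 Speed across Scales

A step of a given length helps only when the error is of a corresponding size. To express this, put
$$\chi(x)=\big(e^x-\tfrac12e^{2x}\big)_+,\qquad \chi_K(x)=\sup_{x'}e^{-K|x-x'|}\chi(x'),\qquad J_K(z)=\frac{(1-z^2)^{-K}-1}{K}\,\mathbf 1\{z>0\}.$$
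Here $K$ is $1/4$ or a positive integer, and $d>2K+2$. The *speed profile* of an excursion is $v=v_{+1}+v_{-1}$, where
$$v_y(\lambda)=\mathbb E\big[J_K(\zeta)\,\chi_K\big(\lambda+\log\bar b_y(S)-\log\zeta\big)\big].$$
In this expectation $S\sim\bar\nu$ is independent of $\zeta$, and the integrand is zero if $\zeta\le0$ or $\bar b_y(S)=0$.

**Proposition 2 (Speed bound).** *Let $\Delta_k=(\lambda_{k+1}-\lambda_k)_+$. At a frozen index,*
$$\mathbb E\Big[\mathbf 1\{\text{step }k\text{ is tame}\}\,\frac{e^{2K\Delta_k}-1}{2K}\,\Big|\,\mathcal G_k\Big]\le(1+O_K(1/B))\,v(\lambda_k).$$
*Either $v\equiv0$ or $\log v$ is $K$-Lipschitz. Furthermore, $\int v_y\le\Gamma_{K,d}:=\mathbb EJ_K(\zeta)\int\chi_K$, where*
$$\Gamma_{K,d}\ge\frac1{2d},\qquad \Gamma_{1/4,d}\le\frac{48}d,\qquad \lim_{K\to\infty}\lim_{d\to\infty}2d\,\Gamma_{K,d}=1.$$

A rule can distribute its speed among the scales, but cannot increase the total.

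### 4.3 Arbitrary Outputs

Let $\tau=\min\{k:\rho_k\le\epsilon\omega^{-2}\}$. The next result shows that refitting cannot replace accurate iterates.

**Proposition 3.** *If $\mathbb E\operatorname{err}(\hat w)\le\epsilon$, then $\mathbb P(N\le\min\{n,\tau\})=O(1/B)$.*

### 4.4 Label Complexity without Noise

**Theorem 2 (Lower bound).** *There is an absolute $\epsilon_0>0$ such that $\mathcal N_0(d,\epsilon)\ge dL^2/50$ for all $d\ge3$ and $\epsilon\le\epsilon_0$. For each $\gamma>0$, we have $\mathcal N_0(d,\epsilon)\ge(2-\gamma)dL^2$ whenever $d$ and $1/\epsilon$ exceed a constant depending only on $\gamma$.*

Crossing $L$ scales with total speed $1/(2d)$ costs at least $2dL^2$ queries, by Cauchy–Schwarz. Proposition 2 allows twice that speed, one share for each label. The proof shows that the share from correct predictions cannot be used, because those updates continue after the iterate has become accurate.

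**Corollary 1.** *As $\min\{d,1/\epsilon\}\to\infty$,*
$$\mathcal N_0(d,\epsilon)=(2+o(1))\,d\log^2(1/\epsilon).$$
*The same formula holds if both $\ell$ and $\tilde\ell$ must be convex and calibrated and the output must be the last iterate.*

This follows by combining Theorems 1 and 2. On this benchmark, convexity of the equivalent loss has no cost even in the leading constant.

## 5 Label Noise

With noise, an update meant for a coarse scale can fire at any time. A fixed rule must then make its fine steps much more frequent than its coarse ones. For $p\in(0,1/2)$, let $a_*\in(0,1)$ be the unique solution of $a_*^2d^{a_*}=pd$.

**Theorem 3 (Noise exponent).** *There is an absolute $c>0$ such that, for all $d\ge3$, $p\in(0,1/2)$ and $\epsilon\le\epsilon_0(d,p)$,*
$$\epsilon^{-ca_*}\le\mathcal N_p(d,\epsilon)\le\epsilon^{-33a_*}.$$

For fixed $d$, we have $a_*\sim\sqrt{pd}$ as $p\to0$. The exponent therefore grows like the square root of the noise rate. The scheduled method of Yan and Zhang (2017) remains polylogarithmic in $1/\epsilon$, so the gap is exponential at every positive noise rate. Unlike Theorem 1, the upper bound here uses a non-convex equivalent loss and an inefficient final refit.

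## 6 Summary

For noiseless halfspaces on the sphere, fixed-step uncertainty sampling needs $(2+o(1))d\log^2(1/\epsilon)$ labels, and a classical pair with a convex equivalent loss is optimal. Label noise removes the exponential saving for every fixed rule.

The lower bounds use monotonicity of the score and the absence of a schedule. We have not optimized the thresholds $\epsilon_0$. The exact constant in a fixed dimension, and the constant in the noise exponent, remain open.

## Appendix A. Spherical Calculations

A coordinate of $X$ has second moment $1/d$ and fourth moment at most $3/d^2$. Hölder's inequality gives $(3d)^{-1/2}\le m\le d^{-1/2}$.

Let $\alpha=\angle(\theta,w)$, and let $\mathcal M$ be the event that $\theta^\top X$ and $w^\top X$ have opposite signs. Since $\mathbb E[w^\top X\operatorname{sgn}(\theta^\top X)]=m\cos\alpha$,
$$\mathbb E[|w^\top X|;\mathcal M]=\tfrac m2(1-\cos\alpha).\tag{1}$$

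Put $A=(d-2)/2$. The variable $1-\zeta^2$ has law $\mathrm{Beta}(A,1/2)$. Its density relative to $\mathrm{Beta}(A,1)$ is increasing, so for $0<K<A$,
$$\mathbb P(1-\zeta^2\le x)\le x^A,\qquad \mathbb E(1-\zeta^2)^{-K}\le\frac A{A-K}.\tag{2}$$
The tail bound holds with exponent $A+1/2$ for a coordinate of $X$.

For the values of $K$ in Section 4.2,
$$\mathbb E\big[J_K(\zeta)\,e^{|\log(\sqrt d\zeta)|/4};\ \zeta>0\big]=O_K(1/d).\tag{3}$$
Indeed, on $\{\zeta\le d^{-1/2}\}$ we have $J_K(\zeta)=O_K(\zeta^2)$, so the integrand is $O_K(1/d)$. Elsewhere it is at most $d\zeta^2J_K(\zeta)\le dZ^2e^{KZ}$, where $Z=-\log(1-\zeta^2)$. By (2), $Z$ is stochastically dominated by an exponential variable of rate $A$. Hence $\mathbb EZ^2e^{KZ}\le2A/(A-K)^3=O_K(d^{-2})$.

Finally, $\zeta$ has density $O(\sqrt d)$ for $d\ge4$ and has the arcsine law for $d=3$. In both cases, every interval $I$ satisfies
$$\mathbb P(\zeta\in I)=O\big((\sqrt d\,|I|)^{1/2}\big).\tag{4}$$

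## Appendix B. Proofs

### B.1 Proof of Theorem 1

Let $R=L^3/(m\epsilon)$ and $s=Y\theta^\top X$. A query gives $\theta'=\theta+2(1-s)_+YX$. Therefore
$$\|\theta'\|^2=\|\theta\|^2+4(1-s)_+,\qquad w^\top\theta'=w^\top\theta+2(1-s)_+|w^\top X|.$$
The norm never decreases, and $\|\theta'\|\le\|\theta\|+2(1-s)_+/R$. Also,
$$\mathbf 1\{s\le0\}\le U(s)(1-s)_+\le\mathbf 1\{s<1\}.\tag{5}$$

Set $V_t=\|\theta_t\|-w^\top\theta_t=\|\theta_t\|(1-\cos\alpha)$, where $\alpha=\angle(\theta_t,w)$. We have $\mathbb P(s<1\mid\theta_t)\le\alpha/\pi+c_d/R$. Together with (1) and (5), this gives
$$\mathbb E[V_{t+1}-V_t\mid\theta_t]\le\frac2R\Big(\frac\alpha\pi+\frac{c_d}R\Big)-m(1-\cos\alpha).$$
Since $1-\cos\alpha\ge2(\alpha/\pi)^2$, the arithmetic–geometric mean inequality yields
$$\frac{2\alpha}{\pi R}\le\frac mL(1-\cos\alpha)+\frac L{2mR^2}.$$
Using $c_d\le1/m$ and $L\ge4$, we obtain
$$\mathbb E[V_{t+1}\mid\theta_t]\le V_t-\Big(1-\frac1L\Big)\frac{mV_t}{\|\theta_t\|}+\frac L{mR^2}.$$

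Let $\gamma=\frac{L-1}{L+1}\cdot\frac mR$ and $T=\lceil(2L+2)/\gamma\rceil=(2L+O(1))R/m$. Then $T=O(dL^4/\epsilon)$. The events $E_t=\{\|\theta_t\|\le(1+1/L)R\}$ decrease in $t$, so
$$\mathbb E[V_{t+1};E_{t+1}]\le(1-\gamma)\,\mathbb E[V_t;E_t]+L/(mR^2).$$
Now use $V_1\le2R$ and $V_t\ge2R\operatorname{err}(\theta_t)^2$:
$$\mathbb E[\operatorname{err}(\theta_{T+1})^2;E_{T+1}]\le e^{-\gamma T}+\frac L{2\gamma mR^3}\le\epsilon^2(e^{-2}+L^{-5})\le\frac{\epsilon^2}4.$$
By (5), $\mathbb E\|\theta_{T+1}\|^2-R^2\le4T$. Markov's inequality gives $\mathbb P(E_{T+1}^c)\le2LT/R^2=O(\epsilon/L)$. The error bound follows.

Since $f\le c_d$ and $\int f=1$, the query probability in each round is at most
$$\int_0^{1/c_d}\frac{c_d\,dh}{1+Rh}=\frac{c_d}R\log\Big(1+\frac R{c_d}\Big)=\frac{c_d}R\,(L+O(\log L)).$$
Multiply by $T$ and use $c_d/m=d-1$. ∎

### B.2 Proof of Proposition 1

**Reference quantities.** The law $\nu_R$ has density $U(s)f(s/R)/(R\,r(R))$, where $r(R)=\int U(Rh)f(h)\,dh$. Both $f$, extended by zero, and $r$ are non-increasing. Thus $\nu_R\le(\bar R/R)\nu_{\bar R}$ for $R\le\bar R$, which proves the first claim. Taking complements shows that, at a frozen index,
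$$\nu_{R_k}(\mathcal H)\ge\bar\nu(\mathcal H)-3B^{-30}\quad\text{for every Borel set }\mathcal H.\tag{6}$$

The update gives $R_{k+1}\sin\delta_k=|\phi_Y(S_k)|\sqrt{1-h_k^2}$. On a tame step, $R_{k+1}/\bar R=1+O(B^{-30})$. Also, $1-S_k^2/\bar R^2$ differs from $1-h_k^2\ge B^{-4}$ by $O(B^{-30})$. This proves the second claim.

**The event $\mathcal E$.** Require that $\rho_0>\omega$, that all steps $k<n$ are regular, and that $\sum_{k<n}(h_k^2+\zeta_k^2)\le B^2$.

Monotonicity of $U$ makes $h_k$ stochastically smaller than the absolute value of a coordinate of $X$. By (2), an irregular step occurs with probability at most $2dB\cdot B^{-2(d-2)}\le6/B$, and $\mathbb P(\rho_0\le\omega)\le\omega^2$. The sum has mean at most $3B$. Hence $\mathbb P(\mathcal E^c)=O(1/B)$.

**Item 1.** The vector $u_{k+1}$ lies in the plane spanned by $u_k$ and $\xi_k$. The distance from $w$ to this plane is $\sin\alpha_k\sqrt{1-\zeta_k^2}$, so
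$$\sin\alpha_{k+1}\ge\sin\alpha_k\sqrt{1-\zeta_k^2}.\tag{7}$$
Since $\rho_k/\sqrt2\le\sin\alpha_k\le\rho_k$, an excursion starts with $\rho_i\ge\omega B^{-2}/\sqrt2\ge\omega^2$.

**Item 2.** Adding a multiple of $X$ to $\vartheta_k$ always leaves $u_k^\top u_{k+1}\ge-h_k$. Within an excursion, $w_{k+1}=-w_k$ would therefore force $h_k\ge1-2\omega^2$, contrary to regularity. So $w_{k+1}=w_k$.

Whenever $w_{k+1}=w_k$, the spherical law of cosines gives
$$\rho_{k+1}^2=\rho_k^2+b_k^2\cos\alpha_k-2z_k\sin\alpha_k\sin\delta_k,\qquad z_k=\operatorname{sgn}(\phi_Y(S_k))\,\zeta_k.\tag{8}$$
Using $\cos\alpha_k\ge1/2$ and $\sin\delta_k\le b_k$, we get
$$\rho_{k+1}^2-\rho_k^2\ge b_k^2/2-2\rho_kb_k|\zeta_k|\ge b_k^2/4-4\rho_k^2\zeta_k^2.$$
Summing gives $\sum b_k^2\le4r^2+16B^2r^2\le20B^2r^2$.

**Item 3.** The component of the parameter orthogonal to $X$ does not change. With $h'=u_{k+1}^\top X$, this means $R_{k+1}^2(1-h'^2)=R_k^2(1-h_k^2)$. Since $|h'-h_k|\le b_k$,
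$$|R_k^2/R_{k+1}^2-1|\le B^4(2h_kb_k+b_k^2).$$
By Cauchy–Schwarz and item 2, these bounds sum to at most $10B^6\omega$ over an excursion. Thus $|\log(R_k/R_i)|\le10B^6\omega\le B^{-30}$. ∎

### B.3 Proof of Proposition 2

We have $\int\chi=\int_0^2(1-t/2)\,dt=1$ and $\chi(x)\le e^{-|x|/4}$. The function $\chi_K$ is the least majorant of $\chi$ whose logarithm is $K$-Lipschitz. Hence
$$\chi(x)\le\chi_K(x)\le e^{-|x|/4}.\tag{9}$$
Dominated convergence gives $\int\chi_K\to1$ as $K\to\infty$.

Consider a tame step. If $z_k\le0$, then $\Delta_k=0$ by (8). Otherwise set $t=\cos\alpha_k\sin\delta_k/(\rho_kz_k)$. Since $b_k\ge\sin\delta_k$ and $\sin\alpha_k\le\rho_k$, equation (8) gives
$$e^{-2\Delta_k}\ge1-\frac{z_k^2}{\cos\alpha_k}(2t-t^2)_+=1-\frac{z_k^2}{\cos\alpha_k}\cdot2\chi(\log t).$$
For $0<c<1$, the function $x\mapsto(1-cx)^{-K}-1$ is convex on $[0,1]$ and vanishes at zero. As $2\chi\le1$,
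$$\frac{e^{2K\Delta_k}-1}{2K}\le\chi(\log t)\,J_K\big(z_k/\sqrt{\cos\alpha_k}\big).$$

Write $J_K(z)=\int_0^{z^2}(1-x)^{-K-1}dx$. Because $1-z_k^2\ge B^{-4}$ and $1-\cos\alpha_k\le\omega^2$, a change of variable shows that the last factor is $(1+O_K(1/B))J_K(z_k)$. By Proposition 1,
$$\log t=\lambda_k+\log\bar b_Y(S_k)-\log z_k+O(B^{-26}).$$
Replacing $\chi$ by $\chi_K$ absorbs this error at the cost of another factor $1+O_K(1/B)$.

Now bound the term for the observed label by the sum over both labels. For each $y$ with $\phi_y(S_k)\ne0$, the variable $\operatorname{sgn}(\phi_y(S_k))\zeta_k$ has the law of $\zeta$ given $S_k$. The domination of $\nu_{R_k}$ then proves the speed bound. The Lipschitz property passes from $\chi_K$ to $v$, and Fubini's theorem gives $\int v_y\le\Gamma_{K,d}$.

The inequality $J_K(z)\ge z_+^2$ gives $\Gamma_{K,d}\ge1/(2d)$. By (2) and (9), $\Gamma_{1/4,d}\le16/(2d-5)\le48/d$. For integer $K$, the beta moments give
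$$\mathbb EJ_K(\zeta)=\frac1{2K}\Big[\prod_{j=1}^K\Big(1+\frac1{d-2-2j}\Big)-1\Big]\sim\frac1{2d}\qquad(d\to\infty).\qquad∎$$

### B.4 Proof of Proposition 3

Let $\varphi=\epsilon/\omega$. Given $w$, draw $w'$ uniformly from the cap of angular radius $\varphi$ around $w$, independently of the run. Say that a step *separates* if $w$ and $w'$ classify its feature differently.

**Few steps separate.** The vector $w'$ is proportional to $w+te$, where $t\le2\varphi$ and $e$ is a uniform unit vector in $w^\perp$. Separation implies $|w^\top X|\le2\varphi|e^\top X|$. Given $w$ and the run, $|e^\top X|$ is stochastically at most $|\zeta'|$, for an independent copy $\zeta'$ of $\zeta$. Moreover,
$$w_k^\top X=h_k\cos\alpha_k+\sqrt{1-h_k^2}\,\sin\alpha_k\,\zeta_k.\tag{10}$$

Suppose $k<\tau$ and $1-h_k^2\ge B^{-4}$. Then $|w^\top X|\le2\varphi|\zeta'|$ confines $\zeta_k$ to an interval of length at most $6B^2\omega|\zeta'|$. By (4), this has probability $O(B\sqrt\omega)=O(B^{-19})$. Markov's inequality and Proposition 1 show that, with probability $1-O(1/B)$, at most $nB^{-4}$ steps before $\min\{n,\tau\}$ separate.

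**Few outputs are possible.** Reveal $w'$ and all features, query coins and flip indicators. Given these, $w$ is uniform on the cap of radius $\varphi$ around $w'$. The set of separating steps before $N$ now determines the run up to $T$, and hence $\hat w$.

The number of subsets of $\{0,\dots,n-1\}$ of size at most $nB^{-4}$ is at most $(eB^4)^{nB^{-4}}\le2^{d-1}$. So, outside an event of probability $O(1/B)$, the condition $N\le\min\{n,\tau\}$ places $\hat w$ in a list of at most $2^{d-1}$ vectors determined by the revealed variables.

A cap of radius $r$ has at most $(\pi r/(2\varphi))^{d-1}$ times the measure of a cap of radius $\varphi$. Some listed vector therefore has error at most $B\epsilon$ with probability at most $(\pi^2B\omega)^{d-1}\le1/B$. Finally, $\mathbb P(\operatorname{err}(\hat w)>B\epsilon)\le1/B$. ∎

### B.5 Proof of Theorem 2

Fix $K$ and write $\Gamma=\Gamma_{K,d}$. We prove
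$$\mathbb EN\ge(1-o(1))L^2/\Gamma\quad\text{as }L\to\infty,\text{ uniformly in }d>2K+2.\tag{11}$$
Both assertions then follow from the estimates of $\Gamma$ in Proposition 2. Set
$$B=\lceil L^3\rceil,\qquad\omega=e^{-\sqrt L},\qquad\beta=L^{-1/8},\qquad j=\lceil dL^{1/4}\rceil.$$

For an excursion starting at $i$, define $y^*\in\{\pm1\}$ by $w_i=y^*w$. At a frozen index, (10) shows that $\zeta_k>0$ implies $Y=y^*$. Let
$$\mathcal H=\{s:\sqrt d\,\bar b_{y^*}(s)\ge\epsilon\omega^{-4}\},$$
and call the excursion *quiet* if $\bar\nu(\mathcal H)\le\beta$.

**Only quiet excursions reach the target scale.** With probability $1-o(1)$, every window of $j$ consecutive steps among the first $n$ has two properties:

- (a) The product of $1-\zeta_k^2$ over the window exceeds $\omega$.
- (b) If all its indices are frozen in a non-quiet excursion, at least $\beta j/8$ of its steps have $S_k\in\mathcal H$ and $\zeta_k>0$.

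For (a), use the moment bound in (2) with exponent $A/2$. The total failure probability is at most $n2^j\omega^{(d-2)/4}=o(1)$.

For (b), consider the indicator of $\{S_k\in\mathcal H,\zeta_k>0\}$ at frozen indices of non-quiet excursions, and set it to one elsewhere. By (6), its conditional mean is at least $\beta/4$. Chernoff's bound gives total failure probability at most $ne^{-\beta j/32}=o(1)$. Both estimates are uniform in $d$.

Suppose that (a), (b) and $\mathcal E$ hold and that $\tau\le n$. By (7) and (a), $\rho_k\le\epsilon\omega^{-3}\le\omega$ for $(\tau-j)_+\le k\le\tau$. Since $\rho_0>\omega$, we have $\tau>j$. Proposition 1 gives
$$\sum_{k=\tau-j}^{\tau-1}b_k^2\le20B^2\epsilon^2\omega^{-6}.$$
If this excursion were not quiet, (b) would supply at least $\beta j/8\ge d$ steps with $b_k^2\ge\epsilon^2\omega^{-8}/(2d)$. That contradicts the last display.

**Quiet excursions are slow.** Let $I=[2\sqrt L,\,L-5\sqrt L]$. For $s\notin\mathcal H$ and $\zeta>0$, inequality (9) gives
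$$\int_I\chi_K\big(\lambda+\log\bar b_{y^*}(s)-\log\zeta\big)\,d\lambda\le4\Big(\frac\omega{\sqrt d\,\zeta}\Big)^{1/4}.$$
In a quiet excursion, (3) then yields $\int_Iv_{y^*}\le\beta\Gamma+O_K(\omega^{1/4}/d)=o(\Gamma)$. Thus $\int_Iv\le(1+o(1))\Gamma$.

If $v\equiv0$, tame steps almost surely make no progress. Otherwise Cauchy–Schwarz gives
$$\int_I\frac{d\lambda}{v(\lambda)}\ge\frac{|I|^2}{\int_Iv}\ge(1-o(1))\frac{L^2}\Gamma.\tag{12}$$

**Counting labels.** On a tame step with $v\not\equiv0$, put $W_k=\int_{\lambda_k}^{\lambda_k+\Delta_k}dx/v(x)$. Put $W_k=0$ otherwise. For $x\ge\lambda_k$ we have $1/v(x)\le e^{2K(x-\lambda_k)}/v(\lambda_k)$. Proposition 2 therefore gives $\mathbb E[W_k\mid\mathcal G_k]\le1+o(1)$. Since $\{N>k\}\in\mathcal G_k$,
$$\mathbb E\sum_{k<N}W_k\le(1+o(1))\,\mathbb EN.$$

We may assume $\mathbb EN\le L^2/\Gamma\le2dL^2$, so $\mathbb P(N>n)\le2/L$. Proposition 3 now shows that $\tau<N\le n$ with probability $1-o(1)$. With probability $1-o(1)$, the excursion containing $\tau$ is also quiet, starts at a level at most $2\sqrt L$, and crosses $I$ by tame steps. On this event, $\sum_{k<N}W_k$ is at least the integral in (12). This proves (11). ∎

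### B.6 Proof of Theorem 3: Lower Bound

Let $a=ca_*$, where $c\le10^{-3}$ is chosen below. Set
$$K=\tfrac14,\quad B=\lceil\epsilon^{-a}\rceil,\quad\omega=B^{-40},\quad\lambda_-=2\log(1/\omega),\quad\lambda_+=L-\lambda_-,\quad D=\tfrac12\log d.$$
It suffices to prove $\mathbb P(\tau\le n)=O(1/B)$. Proposition 3 then gives $\mathbb EN\ge n/2\ge\epsilon^{-a}$.

**A potential that accounts for backward steps.** For each excursion define
$$q(x)=\sum_y\int e^{-|x+\log(\bar b_y/4)|/4}\,d\bar\nu,\qquad F(x)=\int_{-\infty}^xq,\qquad G(x)=\sum_y\bar\nu(\bar b_y\ge4e^{-x}).$$
Integrating the exponential kernel gives
$$q\le2,\qquad F\le16,\qquad 4q\le F\le8G+4q.\tag{13}$$
By (3) and (9), the right side of the speed bound is at most $\bar v(\lambda_k)$, where $\bar v(x)=C_1q(x+D)/d$ and $C_1$ is absolute. Excursions with $q\equiv0$ make no tame progress and can be ignored.

Set $H(x)=1$ for $x\le\lambda_-$, and otherwise put
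$$H(x)=\exp\int_{\lambda_-}^x\min\Big\{\frac14,\frac{pG}{\bar v}\Big\}.$$
Let $g=H/\bar v$ and $\Phi(x)=\int_{\lambda_-}^{x\vee\lambda_-}g$. Then, for $t\ge0$,
$$g(x+t)\le e^{t/2}g(x),\qquad H(x)\le1+p\int_{\lambda_-}^{x\vee\lambda_-}Gg.\tag{14}$$

Call $k$ *live* if it is a frozen index of an excursion that started at a level at most $\lambda_-$ and has had only tame steps so far. Put $\Phi_k=\Phi(\lambda_k)$ at live indices and $\Phi_k=0$ elsewhere. Then $\Phi_0=0$, and $\Phi_{k+1}=0$ whenever $k$ is not live.

Let $k$ be live and let $x\le\lambda_k$. A tame step with $\bar b_Y(S_k)\ge4e^{-x}$ has $\rho_{k+1}\ge b_k-\rho_k\ge2e^{-x}$, and so ends below level $x$. A step that is not tame gives $\Phi_{k+1}=0$. Consequently,
$$\Phi_{k+1}-\Phi_k\le\mathbf 1\{\text{tame}\}\int_{\lambda_k}^{\lambda_k+\Delta_k}g-\int_{\lambda_-}^{\lambda_k\vee\lambda_-}g(x)\,\mathbf 1\{\bar b_Y(S_k)\ge4e^{-x}\}\,dx.$$

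By (14) and Proposition 2, the first term has conditional mean at most $g(\lambda_k)\bar v(\lambda_k)=H(\lambda_k)$. Given the feature, each label has probability at least $p$. By (6), the indicator in the second term thus has conditional mean at least $pG(x)-3B^{-30}$. Using (14) again,
$$\mathbb E[\Phi_{k+1}-\Phi_k\mid\mathcal G_k]\le1+3B^{-30}\Phi_k.$$
For small $\epsilon$, this is at most $2$ while $\Phi_k<M:=dB^2$. Stopping when $M$ is reached gives
$$\mathbb P\Big(\max_{k\le n}\Phi_k\ge M\Big)\le\frac{2n}M=\frac2B.$$
On $\mathcal E\cap\{\tau\le n\}$, we have $\Phi_\tau\ge\Phi(\lambda_+)$. It remains to show that $\Phi(\lambda_+)\ge M$.

**The potential is large.** Suppose that $\Phi(\lambda_+)<M$. Some $x_0\in[\lambda_-,\lambda_-+1]$ then has $\bar v(x_0)>1/M$, and hence $F(x_0+D)\ge4/(C_1B^2)$. By (13), $\log F$ increases by at most $\log(4C_1B^2)\le3aL$ on $[x_0+D,\infty)$.

The interval $[x_0+D,\lambda_+-1]$ has length at least $3L/4$. Over it, each of the nonnegative functions
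$$\frac{q(x)}{F(x)},\qquad\frac{q(x+D)}{F(x+D)},\qquad\frac1D\log\frac{F(x+D)}{F(x)}$$
has integral at most $3aL$. Their sum is therefore at most $18a$ on a set of measure at least $L/4$.

On that set, (13) gives $G(x)\ge F(x)/16$, while $q(x+D)\le18a\,d^{9a}F(x)$. Hence
$$\frac{pG(x)}{\bar v(x)}\ge\frac{pd}{288C_1a\,d^{9a}}\ge\frac{a_*^2}{288C_1a}\ge16a,$$
provided that $c$ is a sufficiently small absolute constant. As $16a\le1/4$, we get $H(\lambda_+-1)\ge e^{4aL}$. Since $\bar v\le2C_1/d$, it follows that $\Phi(\lambda_+)\ge de^{4aL}/(2C_1)>M$. This is a contradiction. ∎

### B.7 Proof of Theorem 3: Upper Bound

Implied constants here may depend on $d$ and $p$. Let $a=16a_*$, and first suppose that $a\le1/2$. Then $a^2d^{a/2}\ge256pd$. Choose
$$\ell(s)=\min\{s,0\}^2,\quad\eta=1,\quad\|\theta_1\|=1,\quad U(s)=\min\{1,(h_0/|s|)^{1+a}\},\quad h_0=\frac\epsilon{100d}.$$
Normalize signs so that $h=\theta^\top X\ge0$, and put $\rho=\|\theta-w\|$. A queried label $+1$ causes no update. A queried label $-1$ gives $\theta'=\theta-2hX$, which preserves the norm and satisfies
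$$\rho'^2=\rho^2+4h\,w^\top X,\qquad\rho'\le\rho+2h.$$

**Reaching the target scale.** Suppose that $\rho\ge8dh_0$. Let $P$ project onto a plane containing $\theta$ and $w$. On the disagreement event $\mathcal M$, we have $h+|w^\top X|\le\rho\|PX\|$. This event is independent of $\|PX\|$ and has probability at most $\rho/2$. With (1), we obtain
$$\mathbb E[h|w^\top X|;\mathcal M]\le\frac{\rho^3}{4d},\qquad\mathbb E[|w^\top X|;\mathcal M,h\ge h_0]\ge\frac{m\rho^2}4-\rho c_dh_0\ge\frac{m\rho^2}8.$$
The ratio of these bounds is at most $4\rho/\sqrt d$. Jensen's inequality gives
$$\mathbb E[h^{-a}|w^\top X|;\mathcal M,h\ge h_0]\ge\tfrac m{16}\,d^{a/2}\rho^{2-a}.$$

By concavity, a query in $\mathcal M$ with an unflipped label reduces $\rho^{a/2}$ by at least $a\rho^{a/2-2}h|w^\top X|$. The expected decrease per round from these queries is thus at least
$$\tfrac{am}{32}\,d^{a/2}h_0^{1+a}\rho^{-a/2}.$$
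The expected increase from flipped labels is at most
$$pc_dh_0^{1+a}\rho^{-a/2}\int_0^\infty\frac{(1+2t)^{a/2}-1}{t^{1+a}}\,dt\le\frac{4pc_d}a\,h_0^{1+a}\rho^{-a/2}.$$
Here we bounded the numerator by $at$ on $[0,1]$ and by $(3t)^{a/2}$ on $[1,\infty)$. Since $c_d\le dm$, the increase is at most half of the decrease. By optional stopping, the expected time to reach $\{\rho<8dh_0\}$ from any state is $O(\epsilon^{-1-a})$.

**Distinguishing alternatives.** Fix a unit vector $w'$ with $\|w'-w\|\ge\epsilon$. At a state with $\rho<8dh_0$, write $w'=\cos\alpha'\,\theta+\sin\alpha'\,e'$ with $e'\perp\theta$. The query rate is $\Theta(\epsilon)$ at every state. With probability $\Omega(1)$, the next query $X=h\theta+\sqrt{1-h^2}\,\xi$ has $h\in[9dh_0,10dh_0]$ and $e'^\top\xi\le-1/2$.

For such a query, $w^\top X\ge h-\rho>0$. Also $w'^\top X<0$. This is immediate if $\alpha'\ge\pi/2$, and otherwise follows from $\sin\alpha'\ge0.6\epsilon$ and $h\le0.1\epsilon$. Hence each block of $T_0=O(\epsilon^{-1-a})$ rounds contains a query separating $w$ from $w'$ with conditional probability $\Omega(1)$.

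Run $\lceil L^2\rceil$ blocks, for a total of $T$ rounds. There are $\Omega(L^2)$ separating queries, except with probability $e^{-\Omega(L^2)}$. Their flip indicators, taken in order, are independent Bernoulli$(p)$ variables. Apply Hoeffding's inequality and sum over the possible numbers of separating queries. It follows that $w'$ makes strictly more errors than $w$ on the purchased labels, except with probability $e^{-\Omega(L^2)}$.

**The output.** Return a minimizer of the error on the purchased labels over an $\epsilon/(2T)$-net of size $e^{O(L)}$. The net point nearest $w$ agrees with $w$ on all $T$ features with probability at least $1-\epsilon/4$. A union bound gives $\|\hat w-w\|<\epsilon$, and hence $\operatorname{err}(\hat w)\le\epsilon/2$, with probability at least $1-\epsilon/2$. The expected error is at most $\epsilon$, and
$$\mathbb EN=O(T\epsilon)=O(L^2\epsilon^{-a})\le\epsilon^{-33a_*}.$$

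If $a>1/2$, take $U\equiv1$ and blocks of $\lceil1/\epsilon\rceil$ rounds. The same output argument uses $O(L^2/\epsilon)$ labels. This is at most $\epsilon^{-33a_*}$, because $a_*>1/32$. ∎
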